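# THE ORTHOGONAL GREEDY ALGORITHM WITH NEARLY COLLINEAR REGRESSORS: CONVERGENCE RATES AND SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ing and Lai proved that $m$ steps of the orthogonal greedy algorithm (OGA) give prediction error $O_p(m^{-1}+m\log p/n)$ in weakly sparse linear models. They assumed that sparse eigenvalues are bounded below and that regressions among the predictors are bounded in $\ell_1$. We show that a suitably stopped OGA attains the rate $(\log p/n)^{1/2}$ under either assumption alone, even if it deteriorates polynomially. Up to logarithmic factors, the eigenvalues may be as small as $(\log p/n)^{1/2}$, or the $\ell_1$ bound as large as $(n/\log p)^{1/4}$. When $p\ge n$ and $\log p=n^{o(1)}$, both exponents are sharp, and we find the exponent of the rate beyond them. With neither assumption OGA is still consistent, and its worst-case error is then of exact order $1/\log n$.

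## 1. Introduction

We study prediction from $n$ independent observations of the model

$$y_t=\boldsymbol\beta^\top\mathbf x_t+\varepsilon_t,\qquad t=1,\dots,n. \tag{1.1}$$

The $p$ regressors have mean 0, variance 1 and covariance matrix $\boldsymbol\Gamma$, and $p$ may far exceed $n$. OGA repeatedly adds the regressor most correlated with the residual and refits by least squares. If $\hat{\boldsymbol\beta}_m$ is its estimate after $m$ steps, its conditional prediction error at a new point is

$$\mathrm{CPE}_m=\|\hat{\boldsymbol\beta}_m-\boldsymbol\beta\|_\Gamma^2,\qquad \|\mathbf v\|_\Gamma^2=\mathbf v^\top\boldsymbol\Gamma\mathbf v .$$

Two measures of collinearity appear in the theory of OGA.

- $\rho(K)$ is the smallest eigenvalue of any principal submatrix of $\boldsymbol\Gamma$ of order at most $K$.
- $M(K)$ is the least $M\ge1$ such that the $L_2$ projection of any regressor on at most $K$ others has a coefficient vector of $\ell_1$ norm at most $M$.

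Throughout, $\gamma=n^{-1}\log p$ and $\ell=\log(1/\gamma)$. The main theorem of Ing and Lai [6, Theorem 3.1] assumes bounded $\|\boldsymbol\beta\|_1$, the tail conditions listed in Section 3, $K_n=O(\gamma^{-1/2})$, and

$$\liminf_{n\to\infty}\rho(K_n)>0\quad\text{and}\quad \sup_nM(K_n)<\infty. \tag{1.2}$$

Its conclusion is

$$\max_{1\le m\le K_n}\frac{\mathrm{CPE}_m}{m^{-1}+m\gamma}=O_p(1). \tag{1.3}$$

Taking $m\asymp\gamma^{-1/2}$ gives the rate $\gamma^{1/2}$. For $p\ge n$ no estimator has a better worst-case rate, even with independent normal regressors and normal errors [11].

Ing [5] obtained faster rates under stronger sparsity and allowed dependent data, and Stankewitz [16] justified sequential stopping. Their bounds on the CPE use both parts of (1.2). Sancetta [13] treats OGA without the second part, using a restricted eigenvalue condition. Kozbur [8] needs only sample sparse eigenvalues for forward regression in exactly sparse models. Barron, Cohen, Dahmen and DeVore [1] need no condition on $\boldsymbol\Gamma$, but they assume bounded responses and truncate the fitted function. Neither the consistency of $L_2$-boosting [3] nor the slow rate of the Lasso [2], [4] requires (1.2). This raises the question of how much of (1.2) OGA itself needs.

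Section 2 records a deterministic property of the algorithm. Section 3 proves (1.3) with (1.2) replaced by the single condition $K_n\gamma\ell^5=o(\rho(K_n))$. Section 4 gives a stopping rule $\hat m$, free of tuning constants, such that for every design

$$\mathrm{CPE}_{\hat m}=O_p\big(\gamma^{1/2}+\min\{\kappa\gamma\ell^8,\ \ell^{-1}\}\big),\qquad \kappa=\min\{\rho^{-1},M^2\}. \tag{1.4}$$

Here $\rho$ and $M$ are evaluated at $\lceil\gamma^{-1/2}\rceil$. Section 5 gives lower bounds valid for every stopping rule. For normal errors and $n\le p\le\exp(n^{o(1)})$, the combined result is as follows.

| Class of designs | Worst-case CPE of OGA with the best stopping rule |
|---|---|
| $\kappa\le n^a$, $0\le a\le1/2$ | $n^{-1/2+o(1)}$ |
| $\kappa\le n^a$, $1/2<a\le1$ | $n^{a-1+o(1)}$ |
| no restriction | of order $1/\log n$ |

The designs allowed by (1.2) all have bounded $\kappa$.

## 2. OGA and its pivots

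Let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_p)$, $\mathbf Y$ and $\boldsymbol\varepsilon$ be the design matrix, response vector and error vector. Put $\langle\mathbf a,\mathbf b\rangle_n=n^{-1}\mathbf a^\top\mathbf b$, with norm $\|\cdot\|_n$. Let $\hat\sigma_j=\|\mathbf X_j\|_n$ and $|\mathbf b|_1=\sum_j\hat\sigma_j|b_j|$.

OGA starts from $\hat J_0=\emptyset$, $\hat{\boldsymbol\beta}_0=\mathbf 0$ and $\mathbf U_0=\mathbf Y$. Step $i$ selects an index $\hat j_i$ attaining

$$\lambda_i=\max_j|\langle\mathbf U_{i-1},\mathbf X_j\rangle_n|/\hat\sigma_j .$$

It then sets $\hat J_i=\hat J_{i-1}\cup\{\hat j_i\}$, computes the least squares estimate $\hat{\boldsymbol\beta}_i$ supported on $\hat J_i$, and puts $\mathbf U_i=\mathbf Y-\mathbf X\hat{\boldsymbol\beta}_i$. If $\lambda_i=0$, the algorithm has terminated and all these quantities stay fixed.

The *pivot* $\delta_i\in(0,1]$ is the $\|\cdot\|_n$ distance from $\mathbf X_{\hat j_i}/\hat\sigma_{\hat j_i}$ to the span of the columns selected earlier. Write

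$$\mathbf v_m=\hat{\boldsymbol\beta}_m-\boldsymbol\beta,\qquad D_m=\|\mathbf U_m\|_n^2-\|\boldsymbol\varepsilon\|_n^2=\|\mathbf X\mathbf v_m\|_n^2-2\langle\boldsymbol\varepsilon,\mathbf X\mathbf v_m\rangle_n. \tag{2.1}$$

The first assertion of the next lemma is due to [1]. Retaining the pivots in its proof is an idea of Siegel and Xu [15] and Li and Siegel [9], who use small pivots to prove fast convergence. We use it to show that pivots cannot be small before the fit is good.

**LEMMA 2.1.** *Let $r>0$ and $|\boldsymbol\beta|_1\le r$. Then $D_m\le4r^2/m$ for $m\ge1$. For $\alpha>0$, the stage $\tau=\min\{m\ge0:D_m\le\alpha\}$ satisfies $\tau\le\lceil4r^2/\alpha\rceil$ and*

$$\sum_{i\le\tau}\delta_i^{-2}\le\frac{8r^2}{\alpha}+\frac{4r^2\max(-D_\tau,0)}{\alpha^2}. \tag{2.2}$$

PROOF. We have

$$\|\mathbf U_{i-1}\|_n^2=\langle\mathbf U_{i-1},\mathbf Y\rangle_n\le r\lambda_i+\tfrac12\|\mathbf U_{i-1}\|_n^2+\tfrac12\|\boldsymbol\varepsilon\|_n^2,$$

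so $D_{i-1}\le2r\lambda_i$. If $D_{i-1}>0$, step $i$ is therefore taken. Since $D_{i-1}-D_i=\lambda_i^2/\delta_i^2$,

$$\delta_i^{-2}\le4r^2(D_{i-1}-D_i)/D_{i-1}^2. \tag{2.3}$$

When $D_i>0$, the right side is at most $4r^2(D_i^{-1}-D_{i-1}^{-1})$. Hence $m\le\sum_{i\le m}\delta_i^{-2}\le4r^2/D_m$ whenever $D_m>0$. This gives the bounds on $D_m$ and $\tau$. For (2.2) with $\tau\ge1$, take $m=\tau-1$ and add (2.3) with $i=\tau$. ∎

## 3. Convergence rates under weak sparsity

Apart from (1.2), we keep the assumptions of [6].

- (C1) $p=p_n\to\infty$ and $\log p=o(n)$.
- (C2) The error is independent of $\mathbf x$, has a fixed distribution with mean 0, and $Ee^{s_0|\varepsilon|}<\infty$ for some $s_0>0$.
- (C3) $\max_jE\exp(sx_j^2)\le A$ for some constants $s,A>0$.
- (C4) $\|\boldsymbol\beta\|_1\le R$ for some constant $R>0$.

The unit variances are only a normalization, since OGA is invariant under rescaling of the regressors. Positive constants $c,C$ depend only on the constants and the error distribution in the assumptions, and may change from line to line. Inequalities are asserted for all large $n$.

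The following proposition, proved in Appendix A, makes no assumption on $\boldsymbol\Gamma$.

**PROPOSITION 3.1.** *Assume* (C1)–(C4). *On an event $\Omega_n$ with $P(\Omega_n)\to1$, the following hold for all $j$, all $\mathbf v\in\mathbb R^p$ and all $m\ge0$:*

$$1/2\le\hat\sigma_j\le2,\qquad\|\mathbf Y\|_n\le C, \tag{3.1}$$

$$\|\mathbf X\mathbf v\|_n^2\le C(\|\mathbf v\|_\Gamma^2+\gamma\ell^5\|\mathbf v\|_1^2), \tag{3.2}$$

$$c\,\mathrm{CPE}_m\le D_m+C(m+1)\gamma+C\gamma\ell^5\|\mathbf v_m\|_1^2, \tag{3.3}$$

$$D_m\ge-C(m+1)\gamma\ell^2. \tag{3.4}$$

On $\Omega_n$, Lemma 2.1 applies with $r=2R$.

### 3.1. Uniform convergence rates

**THEOREM 3.1.** *Assume* (C1)–(C4), *$K_n\ge2$, and one of the following:*

(a) *$K_n\gamma\ell^5=o(\rho(K_n))$;*

(b) *$K_n\gamma\to0$, and for some constant $\nu$, $E\exp\{(\mathbf v^\top\mathbf x)^2/\nu^2\}\le2$ whenever $\|\mathbf v\|_\Gamma=1$.*

*Then, with probability tending to 1,*

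$$\mathrm{CPE}_m\le C(m^{-1}+m\gamma)\quad\text{for all }1\le m\le K_n .$$

Case (a) contains Theorem 3.1 of [6]. In the range $K_n\asymp\gamma^{-1/2}$ of that theorem, it lets the eigenvalues tend to 0 almost as fast as $\gamma^{1/2}$. If they are bounded below, it extends the range to $K_n=o(\gamma^{-1}\ell^{-5})$.

Case (b) follows from a standard net argument. It covers normal regressors with any covariance matrix, and shows that collinearity alone does OGA no harm.

PROOF OF THEOREM 3.1. (a) Work on $\Omega_n$, and put $\rho=\rho(K_n)\le1$ and $e_m=m^{-1}+m\gamma$. We prove

$$\|\mathbf v_m\|_\Gamma^2\le Ce_m,\qquad\|\mathbf v_m\|_1^2\le Cme_m/\rho . \tag{3.5}$$

Suppose that $\mathbf b-\boldsymbol\beta$ obeys these two bounds and that $\hat{\boldsymbol\beta}_m-\mathbf b$ has at most $\min(2m,K_n)$ nonzero entries. Then

$$\|\mathbf v_m\|_1^2\le\frac{4m}{\rho}\|\hat{\boldsymbol\beta}_m-\mathbf b\|_\Gamma^2+2\|\mathbf b-\boldsymbol\beta\|_1^2\le\frac{Cm}{\rho}(\|\mathbf v_m\|_\Gamma^2+e_m).$$

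Insert this in (3.3). Since $D_m\le C/m$ and $m\gamma\ell^5/\rho=o(1)$, we obtain (3.5).

It remains to find $\mathbf b$. For $m\le K_n/2$ we use Maurey's sampling argument [10]. Average $m$ independent vectors, each equal to $\|\boldsymbol\beta\|_1\operatorname{sign}(\beta_j)$ times the $j$th unit vector with probability $|\beta_j|/\|\boldsymbol\beta\|_1$. Some realization $\mathbf b$ has at most $m$ nonzero entries, $\|\mathbf b\|_1\le R$ and $\|\mathbf b-\boldsymbol\beta\|_\Gamma^2\le R^2/m$. If $\boldsymbol\beta=\mathbf 0$, take $\mathbf b=\mathbf 0$.

For $m>K_n/2$, take $\mathbf b=\hat{\boldsymbol\beta}_{m'}$ with $m'=\lfloor K_n/2\rfloor\ge m/3$. It obeys the bounds by the case just proved, and its support lies in $\hat J_m$.

(b) For $\sharp(J)=k\le K_n$, let $F_J$ be the span of $\boldsymbol\beta^\top\mathbf x$ and $\{x_j:j\in J\}$ in $L_2$. Its unit sphere has a $1/4$-net with at most $9^{k+1}$ points. Let $P_n$ denote the sample average. Bernstein's inequality on this net gives $|P_nf^2-Ef^2|\le Ef^2/2$ on $F_J$, except with probability $2\cdot9^{k+1}e^{-cn}$.

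Given the errors, $P_n(\varepsilon f)$ is a sum of independent centered sub-Gaussian variables. The same net therefore gives

$$|P_n(\varepsilon f)|\le C\|\boldsymbol\varepsilon\|_n\{(k+1)\gamma Ef^2\}^{1/2}\quad\text{on }F_J,$$

except with probability $9^{k+1}p^{-2(k+1)}$. There are at most $p^k$ sets of size $k$, so the total exceptional probability tends to 0. By (2.1), $\frac12\|\mathbf v_m\|_\Gamma^2\le D_m+C(m\gamma)^{1/2}\|\mathbf v_m\|_\Gamma$. Lemma 2.1 completes the proof. ∎

### 3.2. Inclusion of the relevant regressors

The screening property [6, Theorem 4.1] extends in the same way. Let $\beta_{\min}=\min\{|\beta_j|:\beta_j\ne0\}$.

**COROLLARY 3.1.** *Let the assumptions of Theorem 3.1 hold with $K_n=2\lceil\gamma^{-1/2}\rceil$, and let $\rho(K_n)\beta_{\min}^2/\gamma^{1/2}\to\infty$. Then $\hat J_{K_n}$ contains every $j$ with $\beta_j\ne0$, with probability tending to 1.*

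PROOF. At most $R/\beta_{\min}=o(\gamma^{-1/4})$ coefficients are nonzero. For $m=K_n/2$, the vector $\mathbf v_m$ thus has at most $K_n$ nonzero entries. If a relevant index is missing from $\hat J_m$, then $\mathrm{CPE}_m\ge\rho(K_n)\beta_{\min}^2$. This contradicts $\mathrm{CPE}_m\le C\gamma^{1/2}$. ∎

## 4. A stopping rule for arbitrary designs

By (3.3), a small model that fits the sample well can predict badly only if its coefficients are large. This suggests penalizing their size. Let $K_n=\lceil\gamma^{-1/2}\rceil$ and

$$\hat m=\arg\min_{0\le m\le K_n}\big\{\|\mathbf U_m\|_n^2+\gamma\ell^6|\hat{\boldsymbol\beta}_m|_1^2\big\}. \tag{4.1}$$

The penalty only chooses a point on the OGA path. The selected variables and their least squares coefficients are unchanged.

**THEOREM 4.1.** *Assume* (C1)–(C4), *and let $\kappa=\min\{\rho(K_n)^{-1},M(K_n)^2\}$. With probability tending to 1,*

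$$\mathrm{CPE}_{\hat m}\le C\big(\gamma^{1/2}+\min\{\kappa\gamma\ell^8,\ \ell^{-1}\}\big).$$

*In particular, $\mathrm{CPE}_{\hat m}\to0$ in probability with no condition on $\boldsymbol\Gamma$. Moreover, $\mathrm{CPE}_{\hat m}=O_p(\gamma^{1/2})$ if*

$$\rho(K_n)\ge\gamma^{1/2}\ell^8\qquad\text{or}\qquad M(K_n)\le\gamma^{-1/4}\ell^{-4}.$$

The second alternative allows singular submatrices of $\boldsymbol\Gamma$. In its proof, (2.2) takes the place of an eigenvalue assumption, because it controls the conditioning of the variables that OGA actually selects.

PROOF OF THEOREM 4.1. Work on $\Omega_n$, with $r=2R$, $\rho=\rho(K_n)$ and $M=M(K_n)$. By (3.1), (3.3) and $\ell\to\infty$,

$$c\,\mathrm{CPE}_{\hat m}\le D_{\hat m}+\gamma\ell^6|\hat{\boldsymbol\beta}_{\hat m}|_1^2+C\gamma^{1/2}.$$

The definition of $\hat m$ then gives

$$c\,\mathrm{CPE}_{\hat m}\le D_m+C\gamma\ell^6\|\mathbf v_m\|_1^2+C\gamma^{1/2}\quad\text{for every }m\le K_n. \tag{4.2}$$

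For $\alpha\ge4r^2\gamma^{1/2}$, the stage $\tau$ of Lemma 2.1 is at most $K_n$. By (2.2) and (3.4),

$$S:=\sum_{i\le\tau}\delta_i^{-2}\le8r^2/\alpha+C\gamma^{1/2}\ell^2/\alpha^2. \tag{4.3}$$

We apply (4.2) with three choices of $m$.

*The bound $\ell^{-1}$.* Take $\alpha=32r^2/\ell$, so that $\tau\le S\le\ell/3$. If $\tau\ge1$, the Gram matrix of the normalized selected columns has trace $\tau$ and determinant

$$\prod_{i\le\tau}\delta_i^2\ge e^{-S}\ge\gamma^{1/3}.$$

By the arithmetic–geometric mean inequality, the product of its $\tau-1$ largest eigenvalues is at most $e$. Its smallest eigenvalue is therefore at least $\gamma^{1/3}/e$, and

$$|\hat{\boldsymbol\beta}_\tau|_1^2\le e\tau\gamma^{-1/3}\|\mathbf Y\|_n^2 .$$

This also holds if $\tau=0$. Hence $\gamma\ell^6\|\mathbf v_\tau\|_1^2\le C\gamma^{2/3}\ell^7$, and (4.2) gives $\mathrm{CPE}_{\hat m}\le C/\ell$.

*The bound involving $\rho$.* If $\rho<\gamma\ell^9$, the preceding bound suffices. Otherwise let $m=\min\{K_n,\lfloor\rho/(\gamma\ell^6)\rfloor\}\ge2$. Then $m\gamma\ell^5/\rho(m)\le1/\ell$, so (3.5) applies with $m$ in place of $K_n$. Since $m^2\gamma\le4$, it gives $\|\mathbf v_m\|_1^2\le C/\rho$. Together with $D_m\le C/m$ and (4.2), this yields

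$$\mathrm{CPE}_{\hat m}\le C(\gamma^{1/2}+\gamma\ell^6/\rho).$$

*The bound involving $M$.* Take $\alpha=4r^2\gamma^{1/2}+M^2\gamma\ell^8$. By (4.3),

$$S\le C\ell^2/\alpha,\qquad\gamma\ell^5M^2S\le C/\ell. \tag{4.4}$$

For $i\le\tau$, let $\mathbf u_i$ be a coefficient vector of $x_{\hat j_i}$ minus its $L_2$ projection on $\{x_j:j\in\hat J_{i-1}\}$. We choose it supported on $\hat J_i$, with entry 1 at $\hat j_i$ and $\|\mathbf u_i\|_1\le2M$. Put $d_i=\|\mathbf u_i\|_\Gamma$. By (3.1), (3.2) and (4.4),

$$\delta_i^2/4\le\|\mathbf X\mathbf u_i\|_n^2\le Cd_i^2+C\gamma\ell^5M^2\le Cd_i^2+C\delta_i^2/\ell,$$

where the last step uses $\delta_i^{-2}\le S$. Thus $d_i^2\ge c\delta_i^2$, and $\sum_{i\le\tau}d_i^{-2}\le CS$.

The $L_2$ projection of $\boldsymbol\beta^\top\mathbf x$ on $\{x_j:j\in\hat J_\tau\}$ has a coefficient vector $\bar{\boldsymbol\beta}$ with $\|\bar{\boldsymbol\beta}\|_1\le MR$. The $\mathbf u_i$ form a $\boldsymbol\Gamma$-orthogonal basis of the vectors supported on $\hat J_\tau$. Write $\hat{\boldsymbol\beta}_\tau-\bar{\boldsymbol\beta}=\sum_ia_i\mathbf u_i$. By Pythagoras' theorem, $\sum_ia_i^2d_i^2\le\mathrm{CPE}_\tau$. The Cauchy–Schwarz inequality now gives

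$$\|\mathbf v_\tau\|_1^2\le\Big(2MR+2M\sum_i|a_i|\Big)^2\le CM^2(1+S\cdot\mathrm{CPE}_\tau). \tag{4.5}$$

Substituting this in (3.3) and using (4.4), we get $c\,\mathrm{CPE}_\tau\le C\alpha+C\,\mathrm{CPE}_\tau/\ell$. Hence $\mathrm{CPE}_\tau\le C\alpha$, and (4.5) gives $\|\mathbf v_\tau\|_1^2\le CM^2\ell^2$. Finally, (4.2) with $m=\tau$ gives $\mathrm{CPE}_{\hat m}\le C\alpha$. ∎

## 5. Lower bounds and discussion

**THEOREM 5.1.** *Let $n\le p\le\exp(n^{1-\delta})$ for some $\delta>0$, and let the errors have any distribution satisfying* (C2). *In each case below there is a model* (1.1) *with $|x_j|\le2$ for all $j$, with exactly two nonzero coefficients, and with $\beta_{\min}\ge1$ and $\|\boldsymbol\beta\|_1\le3$, that has the stated properties.*

(i) *Suppose $(n\log p)^{1/2}\log^{11}n\le\kappa_n\le n$. The model has both $\rho(p)^{-1}\le\kappa_n$ and $M(p)^2\le\kappa_n$. With probability tending to 1, OGA never selects both relevant regressors, and every $\mathbf b$ supported on $\bigcup_m\hat J_m$ satisfies*

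$$\|\mathbf b-\boldsymbol\beta\|_\Gamma^2\ge\frac{c\,\kappa_n}{n\log^{11}n}.$$

(ii) *With no restriction on $\rho$ or $M$, the model has $\inf_{m\ge0}\mathrm{CPE}_m\ge c/\log n$ with probability tending to 1.*

The proof is in Appendix B. OGA is led along chains of irrelevant regressors whose fitted coefficients grow geometrically. These regressors reproduce the regression function exactly on the sample, but not on a rare event that the sample misses. The chains resemble the classical triangular matrices whose pivots conceal near-singularity, such as Kahan's [7]. Siegel and Xu [15] had shown, in the noiseless setting, that the $\ell_1$ norms of OGA iterates need not stay bounded.

The upper bounds in the table of Section 1 follow from Theorem 4.1. The lower bounds follow from [11] for the first row and from Theorem 5.1 for the other two. The last row holds throughout the range $n\le p\le\exp(n^{1-\delta})$, where $\ell\asymp\log n$. In particular, (1.2) cannot simply be deleted from the theorem of Ing and Lai.

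Part (i) is a failure of selection, so no stopping rule, backward elimination or linear refitting can repair it. It also shows that the exponent $1/2$ in the eigenvalue requirement of Corollary 3.1 is sharp when $\beta_{\min}\asymp1$, $p\ge n$ and $\log p=n^{o(1)}$.

Two gaps remain. The powers of the logarithms in Theorems 4.1 and 5.1(i) do not match. Also, these two bounds differ by a factor $\log p$, so the thresholds are not proved sharp when $\log p$ grows like a power of $n$.

## APPENDIX A: PROOF OF PROPOSITION 3.1

Comparisons of sample and population norms with an $\ell_1$ remainder are well known; see [2] and [12]. We need a version that assumes only marginal tails and has $\ell$ in place of $\log n$. Its proof applies the margin argument of Schapire, Freund, Bartlett and Lee [14] at dyadic levels.

**LEMMA A.1.** *Assume* (C1). *Let $\mathbf z\in\mathbb R^p$ have law $P$ with $\max_jE\exp(sz_j^2)\le A$, and let $P_n$ be the empirical law of $n$ independent copies. With probability tending to 1, for every $f=\mathbf v^\top\mathbf z$ and for both $(Q,Q')=(P,P_n)$ and $(Q,Q')=(P_n,P)$,*

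$$Qf^2\le C(Q'f^2+\gamma\ell^3\|\mathbf v\|_1^2).$$

PROOF. Assume $\|\mathbf v\|_1=1$. Put $T=(2\ell/s)^{1/2}$, $z_j'=z_jI\{|z_j|\le T\}$ and $z_j''=z_j-z_j'$. Then

$$E\exp\{s(z_j'')^2/2\}\le1+Ae^{-sT^2/2}=1+A\gamma.$$

Hence $P(z_j'')^2\le2A\gamma/s$. By Markov's inequality, $P_n(z_j'')^2\le2(A+2)\gamma/s$ for all $j$, except with probability $1/p$. So $\sum_jv_jz_j''$ has norm at most $C\gamma^{1/2}$ in both $L_2(P)$ and $L_2(P_n)$. It suffices to treat $f'=\sum_jv_jz_j'$, for which $|f'|\le T$.

Let $a_i=2^{-i}T$ and $N_i=\lceil2\cdot4^i\ell\rceil$ for $1\le i\le i_0$, where $i_0\le C\ell$ is the first index with $a_{i_0}\le\gamma^{1/2}$. Let $\mathcal G_i$ be the set of averages of $N_i$ of the functions $\pm z_j'$, repetitions allowed. It has at most $(2p)^{N_i}$ members.

For a fixed event $B$, Chernoff's bound gives $Q(B)\le2Q'(B)+2x/n$ in both orders, except with probability $2e^{-x}$. Take $x=2N_i\log(2p)$. Outside an event of probability at most $\sum_i2(2p)^{-N_i}\to0$,

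$$Q(|g|>2a_i)\le2Q'(|g|>2a_i)+C4^i\ell\gamma\quad\text{for all }i\le i_0,\ g\in\mathcal G_i. \tag{A.1}$$

Now let $g$ be the average of $N_i$ independent draws, each equal to $\operatorname{sign}(v_j)z_j'$ with probability $|v_j|$. At each point, Hoeffding's inequality shows that $|g-f'|>a_i$ with probability at most $2\gamma$. Averaging (A.1) over $g$ gives

$$Q(|f'|>3a_i)\le2Q'(|f'|>a_i)+C4^i\ell\gamma .$$

We also have, pointwise,

$$f'^2\le9\gamma+36\sum_ia_i^2I\{|f'|>3a_i\},\qquad\sum_ia_i^2I\{|f'|>a_i\}\le\tfrac43f'^2 .$$

Therefore $Qf'^2\le96\,Q'f'^2+9\gamma+Ci_0T^2\ell\gamma$. ∎

PROOF OF PROPOSITION 3.1. Bernstein's inequality and (C3) give $P(|\hat\sigma_j^2-1|>1/2)\le2e^{-cn}$. With (C1), (C4) and the law of large numbers for $\|\boldsymbol\varepsilon\|_n^2$, this proves (3.1). Lemma A.1 gives (3.2) and

$$\|\mathbf X\mathbf v\|_n^2\ge c\|\mathbf v\|_\Gamma^2-\gamma\ell^3\|\mathbf v\|_1^2. \tag{A.2}$$

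Let $\boldsymbol\varepsilon^*$ be a copy of $\boldsymbol\varepsilon$ independent of the data, and let $W=4\ell/s_0$. By the symmetry of $\varepsilon_t-\varepsilon_t^*$, we can write

$$\varepsilon_t=\zeta_tw_t+\tilde\varepsilon_t+\varepsilon_t^*,\qquad w_t=|\varepsilon_t-\varepsilon_t^*|\,I\{|\varepsilon_t-\varepsilon_t^*|\le W\}.$$

Here the $\zeta_t$ are independent random signs, independent of the $w_t$ and $\mathbf X$, and $\tilde\varepsilon_t=(\varepsilon_t-\varepsilon_t^*)I\{|\varepsilon_t-\varepsilon_t^*|>W\}$. We treat the three terms in reverse order.

Conditionally on the data, $\langle\boldsymbol\varepsilon^*,\mathbf X\mathbf v_m\rangle_n$ has fourth moment at most $C\|\mathbf X\mathbf v_m\|_n^4/n^2$. Its absolute value therefore exceeds $\{(m+1)\gamma\}^{1/2}\|\mathbf X\mathbf v_m\|_n$ with probability at most $C\{(m+1)\log p\}^{-2}$. The sum of these probabilities over $m\ge0$ tends to 0.

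By (C2), $E\tilde\varepsilon_t^2\le Ce^{-s_0W/2}=C\gamma^2$. Thus $\|\tilde{\boldsymbol\varepsilon}\|_n\le\gamma^{1/2}$ with probability tending to 1.

Let $\mathbf D=\operatorname{diag}(w_t)$. For $\sharp(J)=k$, let $\Pi_J$ project onto the span of $\mathbf{DX}\boldsymbol\beta$ and $\{\mathbf{DX}_j:j\in J\}$. With $\mathbf g$ standard normal, and conditionally on $\mathbf D$ and $\mathbf X$,

$$Ee^{\|\Pi_J\boldsymbol\zeta\|^2/4}=Ee^{\boldsymbol\zeta^\top\Pi_J\mathbf g/\sqrt2}\le Ee^{\|\Pi_J\mathbf g\|^2/4}\le2^{(k+1)/2}.$$

A union bound gives $\|\Pi_J\boldsymbol\zeta\|^2\le8(\sharp(J)+1)\log p$ for all $J$, except with probability $\sum_{k\ge0}(\sqrt2/p)^{k+1}\to0$.

Combining the three bounds, with probability tending to 1 we have, for all $m\ge0$,

$$|\langle\boldsymbol\varepsilon,\mathbf X\mathbf v_m\rangle_n|\le C\{(m+1)\gamma\}^{1/2}\big(\|\mathbf X\mathbf v_m\|_n+\|\mathbf{DX}\mathbf v_m\|_n\big). \tag{A.3}$$

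Since $w_t\le W$, (3.4) follows from (2.1) and (A.3).

Finally, apply Lemma A.1 to $\mathbf z=w\mathbf x/W$. As $w$ is independent of $\mathbf x$ and $Ew^2\le C$, it gives

$$\|\mathbf{DX}\mathbf v\|_n^2\le C(\|\mathbf v\|_\Gamma^2+\gamma\ell^5\|\mathbf v\|_1^2).$$

Insert this and (3.2) in (A.3). Then (2.1), (A.2) and the inequality $2ab\le\epsilon a^2+b^2/\epsilon$ yield (3.3). ∎

## APPENDIX B: PROOF OF THEOREM 5.1

**The model.** Let $q=1/(n\log n)$. We use $N$ chains of length $L$, and put $G=(3/2)^{L-1}$ and $\theta=1/(4NL)$.

For (i), let $L$ be the largest integer with $G^2\le\kappa_n/\log^8n$, and let $N=\lceil1/(qG^2)\rceil$. Then

$$L\asymp\log n,\quad N\asymp\frac{n\log^9n}{\kappa_n},\quad qG^2\le1,\quad1\le NqG^2\le2,\quad N\le G^2. \tag{B.1}$$

For (ii), let $N=1$ and $L=\lceil10\log n\rceil$. In both cases $NL\gamma^{1/2}\to0$.

Let $u$, $\zeta$ and $\xi_{ik}$ ($i\le N$, $k\le L$) be independent random signs. Let $B$ be an independent event of probability $q$, and put $h=\zeta I_B$. The regression function is $f=\theta\sum_{i,k}\xi_{ik}$, so $|f|\le1/4$. The regressors, before standardization, are

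$$z_{i1}=\xi_{i1}+h,\qquad z_{ik}=\xi_{ik}-\tfrac32\xi_{i,k-1}\quad(2\le k\le L),\qquad z_+=u+f,\qquad z_-=u .$$

The remaining $p-NL-2$ regressors are further independent signs in case (i). In case (ii) they are copies of $z_-$, which we do not distinguish from $z_-$.

All standard deviations lie in $[1,2]$, so standardization changes $\rho$ and $M$ only by bounded factors. Since $f=z_+-z_-$, the claims about $|x_j|$ and $\boldsymbol\beta$ hold.

The variable

$$\psi=\sum_{i,k}(3/2)^{k-1}\xi_{ik}-h/q$$

is orthogonal to every regressor except $z_+$. Moreover,

$$\mu:=E\psi z_+=E\psi f\in\Big[\frac G{4L},\frac{3G}{4L}\Big],\qquad E\psi^2\le\tfrac95NG^2+q^{-1}. \tag{B.2}$$

**The OGA path.** Call the $\xi_{ik}$, $u$ and the additional signs *basic variables*, and write $\boldsymbol\xi$ for the sample vector of a basic variable $\xi$. With probability tending to 1, no observation falls in $B$ and, by Hoeffding's inequality,

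$$|\langle\boldsymbol\xi,\boldsymbol\xi'\rangle_n|\le\eta,\qquad|\langle\boldsymbol\xi,\boldsymbol\varepsilon\rangle_n|\le\eta$$

for all distinct basic $\xi,\xi'$, where $\eta=C\gamma^{1/2}=o(\theta)$. We work on this event.

Let $\mathcal S$ be any subset of $\{\xi_{ik}\}\cup\{u\}$. Regress $\mathbf Y$ on $\mathcal S$, obtaining coefficients $\hat a_\xi$ and residual $\mathbf U$. We claim that

$$|\hat a_\xi-Ef\xi|\le4\eta\quad(\xi\in\mathcal S),\qquad|\langle\mathbf U,\boldsymbol\xi\rangle_n-Ef\xi|\le4\eta\quad(\xi\text{ basic},\ \xi\notin\mathcal S). \tag{B.3}$$

To see this, put $\mathbf V=\mathbf Y-\sum_{\xi\in\mathcal S}(Ef\xi)\boldsymbol\xi$. Then $\langle\mathbf V,\boldsymbol\xi\rangle_n$ is within $2\eta$ of 0 for $\xi\in\mathcal S$, and within $2\eta$ of $Ef\xi$ otherwise. The Gram matrix of $\mathcal S$ has unit diagonal, and its off-diagonal absolute row sums are at most $NL\eta\le1/2$. So the coefficients of $\mathbf V$ on $\mathcal S$ are at most $4\eta$ in absolute value, which is the first claim. Subtracting this fit changes $\langle\mathbf V,\boldsymbol\xi\rangle_n$ for $\xi\notin\mathcal S$ by at most $4(NL+1)\eta^2\le2\eta$, which gives the second.

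Suppose OGA has so far selected an initial segment, possibly empty, of each chain and nothing else. Since $h$ vanishes on the sample, the selected columns span the same space as the corresponding $\boldsymbol\xi_{ik}$. By (B.3), the scores $|\langle\mathbf U,\mathbf X_j\rangle_n|/\hat\sigma_j$ of the unselected regressors are as follows, uniformly up to $o(\theta)$.

- The next member of an unfinished chain scores $\theta$ if it is the first member, and $2\theta/\sqrt{13}$ otherwise.
- Any later member scores $\theta/\sqrt{13}$.
- The regressor $z_+$ scores at most $NL\theta^2/(3/4)=\theta/3$.
- All other regressors score 0.

OGA therefore selects the next member of some chain. By induction, its first $NL$ steps select exactly the $z_{ik}$.

The sample vector of $f=z_+-z_-$ then lies in the selected span. Once one of $z_+,z_-$ has been added, the other lies in that span too. Hence OGA never selects both.

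PROOF OF (i). By (B.1) and (B.2), $E\psi^2\le3NG^2$. If $z_+$ is never selected, $\psi$ is orthogonal to all selected regressors. If $z_-$ is never selected, the same is true of $\psi-\mu u$. Each of these two variables has inner product $\mu$ with $f$ and second moment at most $4NG^2$. The squared $L_2$ distance from $f$ to the span of the selected regressors is therefore at least

$$\frac{\mu^2}{4NG^2}\ge\frac1{64L^2N}\ge\frac{c\,\kappa_n}{n\log^{11}n}.$$

It remains to bound $\rho(p)$ and $M(p)$.

*Eigenvalues.* Let $z=\sum_jb_jz_j$ have variance at most 1. Since $E\psi z=\mu b_+$,

$$|b_+|\le7LN^{1/2}. \tag{B.4}$$

The coefficients of $z$ on the basic variables have sum of squares at most 1. Thus $|b_++b_-|\le1$, and the coefficients of the additional signs have Euclidean norm at most 1.

The coefficient of $\xi_{ik}$ is $a_{ik}+\theta b_+$, where $a_{ik}=b_{ik}-\frac32b_{i,k+1}$ and $b_{i,L+1}=0$. Hence

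$$\Big(\sum a_{ik}^2\Big)^{1/2}\le1+\theta|b_+|(NL)^{1/2}\le3L^{1/2}.$$

Since $b_{ik}=\sum_{l=0}^{L-k}(3/2)^la_{i,k+l}$, we get $(\sum b_{ik}^2)^{1/2}\le9GL^{1/2}$. Using $N\le G^2$ and homogeneity,

$$\|\mathbf b\|_2\le CLG\,\Big\|\sum_jb_jz_j\Big\|_{L_2}\quad\text{for all }\mathbf b. \tag{B.5}$$

Therefore $\rho(p)^{-1}\le CL^2G^2\le\kappa_n$.

*Regressions among the regressors.* The additional signs are orthogonal to all other regressors and may be ignored. Let $\Pi$ be the $L_2$ projection on a set $J$ of the other regressors, and let $z_*\notin J$ be one of those regressors. We shall find a combination $z^0$ of members of $J$, with coefficients of $\ell_1$ norm at most $CL^{3/2}G$, such that

$$\|\Pi(z_*-z^0)\|_{L_2}\le CL^2N^{-1/2}. \tag{B.6}$$

As $\sharp(J)\le NL+2$, (B.5) then shows that the coefficients of $\Pi z_*=z^0+\Pi(z_*-z^0)$ have $\ell_1$ norm at most $CL^{7/2}G$. This gives $M(p)^2\le CL^7G^2\le\kappa_n$.

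If $z_*$ is one of $z_+,z_-$, let $z^0$ be the other one if it belongs to $J$, and 0 if it does not. In either case the left side of (B.6) is at most $\|f\|_{L_2}\le N^{-1/2}$.

If $z_*$ belongs to chain $i$, let $z^0$ be its projection on the members of that chain in $J$. The $\ell_1$ bound follows from (B.5). The residual $e=z_*-z^0$ has norm at most 2 and is a combination of $\xi_{i1},\dots,\xi_{iL}$ and $h$. By (B.5), its coefficient on $h$ is at most $CLG$ in absolute value.

Take any $z=\sum_{j\in J}b_jz_j$ of variance 1, and let $z'$ be $z$ with the terms from chain $i$ removed. Then $Eez=Eez'$. The coefficient of each $\xi_{ik}$ in $z'$ is $\theta b_+$. The coefficient of $h$ in $z'$ has absolute value at most $q^{-1/2}+|b_{i1}|\le CLq^{-1/2}$, by (B.5) and $qG^2\le1$. Using (B.1) and (B.4),

$$|Eez|\le2L^{1/2}\theta|b_+|+CL^2Gq^{1/2}\le CL^2N^{-1/2}.$$

This proves (B.6). ∎

PROOF OF (ii). Here $N=1$, and OGA terminates after at most $L+1$ steps. For $m\le L/2$, the fitted function is a combination of $\xi_{11},\dots,\xi_{1m}$ and $h$. Hence

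$$\mathrm{CPE}_m\ge(L-m)\theta^2\ge1/(32L).$$

Let $m>L/2$ and $k_0=\min(m,L)$. On the sample, the fit is the regression of $\mathbf Y$ on $\xi_{11},\dots,\xi_{1k_0}$ and possibly $u$. Write the part of the fitted function contributed by the chain as $\sum_{k\le k_0}a_k\xi_{1k}+a_hh$. Then $a_k$ equals $\hat a_{\xi_{1k}}$, or $\hat a_{\xi_{1k}}-\theta\hat a_u$ if $z_+$ has been selected. By (B.3), $a_k\ge\theta/2$.

This part of the fit is orthogonal to $\psi$, so

$$a_h=\sum_{k\le k_0}(3/2)^{k-1}a_k\ge\frac\theta3(3/2)^{L/2}\ge\frac{\theta n^2}3 .$$

The variable $h$ is orthogonal to $f$ and to all basic variables. Consequently $\mathrm{CPE}_m\ge qa_h^2\to\infty$, uniformly in $m>L/2$. ∎

## REFERENCES

[1] BARRON, A. R., COHEN, A., DAHMEN, W. and DEVORE, R. A. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.* **36** 64–94.

[2] BARTLETT, P. L., MENDELSON, S. and NEEMAN, J. (2012). $\ell_1$-regularized linear regression: persistence and oracle inequalities. *Probab. Theory Related Fields* **154** 193–224.

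[3] BÜHLMANN, P. (2006). Boosting for high-dimensional linear models. *Ann. Statist.* **34** 559–583.

[4] GREENSHTEIN, E. and RITOV, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* **10** 971–988.

[5] ING, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. *Ann. Statist.* **48** 1959–1980.

[6] ING, C.-K. and LAI, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statist. Sinica* **21** 1473–1513. Theorem numbers refer to the preprint version.

[7] KAHAN, W. (1966). Numerical linear algebra. *Canad. Math. Bull.* **9** 757–801.

[8] KOZBUR, D. (2017). Sharp convergence rates for forward regression in high-dimensional sparse linear models. arXiv:1702.01000.

[9] LI, Y. and SIEGEL, J. W. (2023). Entropy-based convergence rates of greedy algorithms. arXiv:2304.13332.

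[10] PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. 5. École Polytechnique.

[11] RASKUTTI, G., WAINWRIGHT, M. J. and YU, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* **57** 6976–6994.

[12] RUDELSON, M. and ZHOU, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* **59** 3434–3447.

[13] SANCETTA, A. (2016). Greedy algorithms for prediction. *Bernoulli* **22** 1227–1277.

[14] SCHAPIRE, R. E., FREUND, Y., BARTLETT, P. and LEE, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.* **26** 1651–1686.

[15] SIEGEL, J. W. and XU, J. (2022). Optimal convergence rates for the orthogonal greedy algorithm. *IEEE Trans. Inform. Theory* **68** 3354–3361.

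[16] STANKEWITZ, B. (2022). Early stopping for $L^2$-boosting in high-dimensional linear models. arXiv:2210.07850.
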